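\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\def\b{\mathbf}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}{Definition}

\title{Expressivity Analysis for Deep Sparse Coding:\\ Depth Is Universal and Width Cannot Replace It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep sparse coding explains the hidden layers of a convolutional neural network (CNN) as sparse codes in a chain of incoherent dictionaries. Existing theory shows that networks can recover these codes. In this work, we study the converse question of which functions can be deep sparse features. The answer depends on the ratio $\theta$ of the sparsity to $1+1/\mu$, where $\mu$ is the mutual coherence; the usual uniqueness condition is $\theta<1/2$. We prove that, for every such $\theta$, a noiseless layer creates nonlinear interactions for at most $C(\theta)$ new factors of the signal, however many atoms it has. For $\theta<1/4$ it creates none. For $1/4<\theta<1/2$, this determines the minimal depth of every function on the Boolean cube up to a constant factor. In the same range, we realize every Boolean circuit by a model of linear depth whose noise amplification is at most three. Hence deep sparse coding is P-complete under the uniqueness condition. Finally, with local sparsity in place of global sparsity, every finite-precision CNN of stride one is realized at a depth independent of the signal length.
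\end{abstract}

\section{Introduction}

Sparse coding offers a mathematical account of what the hidden layers of a convolutional neural network (CNN) represent. Each layer is viewed as a sparse description of the preceding one, and the forward pass as an algorithm that finds these descriptions. To know how much of deep learning this account covers, one must know which features it can produce.

The classical problem asks for $\b x$ with $\b y=\b D\b x$ and $\|\b x\|_0\le\lambda$. It is NP-hard in general \cite{natarajan}. For a dictionary with unit columns $\b d_l$, let $\mu(\b D)=\max_{k\ne l}|\b d_k^\top\b d_l|$ be the mutual coherence. If $\lambda<\frac12(1+1/\mu(\b D))$, then the solution is unique and can be found efficiently \cite{donohoelad,tropp}.

Papyan et al.\ \cite{pse,pre} developed a local version of this theory for convolutional dictionaries. They stacked such dictionaries into the multilayer convolutional sparse coding (ML-CSC) model and identified the forward pass with layered thresholding. Sulam et al.\ \cite{sulam} and Aberdam et al.\ \cite{aberdam} improved the guarantees by treating the layers jointly, and Ba \cite{ba} studied the recovery of the dictionaries. Li, Feng and Zhou \cite{lfz} considered the following model with general dictionaries.

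\begin{defn}[Deep sparse coding problem \cite{lfz}]\label{def:dsc}
A deep sparse coding (DSC) model of depth $J$ consists of dictionaries $\b D_j\in\RR^{d_{j-1}\times d_j}$ and sparsity levels $\lambda_j>0$, $j\in[J]$. Given a signal $\b x_0=\b y$ and tolerances $\bm\varepsilon\in\RR_+^J$, the problem is to find $\{\b x_j\}_{j=1}^J$ with
\[
\|\b x_{j-1}-\b D_j\b x_j\|_2\le\varepsilon_j,\qquad \|\b x_j\|_0\le\lambda_j,\qquad j\in[J].
\]
Unless stated otherwise, the columns are normalized and $\bm\varepsilon=\b 0$.
\end{defn}

We measure the use of the coherence condition by the \emph{load} of the model,
\[
\max_{j\in[J]}\ \frac{\lambda_j\,\mu(\b D_j)}{1+\mu(\b D_j)} .
\]
The standing assumption of \cite{lfz} is exactly that the load is below $1/2$. Under it, that paper proves uniqueness and stability. Building on \cite{chen}, it also constructs CNNs that converge exponentially to the noiseless codes. Related network constructions appear in \cite{bhk,lhfzk}.

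These results start from a sparse model and arrive at a network. To our knowledge, it has remained unknown which maps can arise from such a model in the first place. The answer is not evident, because the model is linear from the top down: $\b y=\b D_1\cdots\b D_J\b x_J$. Nonlinearity enters only through the choice of supports. One may therefore suspect that a single large dictionary can replace the whole chain. Work on computation in superposition \cite{adler} does not address this, since there the computation is done by a freely designed network and not by sparse decoding itself.

{\bf Contributions:} Our results are as follows.
\begin{itemize}
\item A structure theorem independent of width: At load at most $\theta<1/2$, each layer makes at most $C(\theta)$ additional factors of the signal interact. The constant does not depend on the dimensions, the sparsity, or the dynamic range of the codes. It can be taken to be zero exactly when $\theta<1/4$.
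\item The minimal depth of every function: For $1/4<\theta<1/2$, the depth needed to realize $f:\{\pm1\}^n\to\RR$ is, up to a constant factor, the number of variables on which $f$ depends non-additively. Universality requires depth $\Theta(n)$, even with unlimited width.
\item Stable simulation of circuits: Every circuit of size $S$ is realized by a model of depth $3S$ and polynomial width, with a stability constant independent of depth. Deep sparse coding is thus P-complete. Under a standard complexity assumption, it has no efficient decoders of polylogarithmic depth.
\item A converse for CNNs: Every finite-precision CNN of stride one is realized by an incoherent ML-CSC model whose depth is independent of the signal length. With global sparsity, the depth may have to grow linearly in that length.
\end{itemize}

\section{Expressivity of the deep sparse feature model}

In this section, we consider signals $\b y(a)$ indexed by $a\in\Omega=A_1\times\dots\times A_n$, where the $A_i$ are arbitrary nonempty sets. The factors $a_i$ may be pixels, tokens, or sources that are superposed. A model \emph{represents} the family if Definition~\ref{def:dsc} is feasible for every $\b y(a)$. At load below $1/2$, the codes $\b x_j(a)$ are then unique. A \emph{feature} is a linear readout $a\mapsto\b v^\top\b x_J(a)$. This includes the readouts of all earlier layers.

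\subsection{Interactions created by a layer}

We write $a[s]$ for the point $a$ with the indicated factor, or set of factors, overwritten by $s$.

\begin{defn}[Interacting factors]
Let $F$ be a scalar or vector function on $\Omega$. Factor $i$ is additive for $F$ if $F(a[s])-F(a[s'])$ is independent of $a$ for all $s,s'\in A_i$. The remaining factors are called interacting, and their set is denoted by $\N(F)$.
\end{defn}

Resetting the additive factors one at a time shows that
\begin{equation}\label{eq:form}
F(a)=g\big(a_{\N(F)}\big)+\sum_{i\notin\N(F)}\psi_i(a_i).
\end{equation}
In particular, $\N(\b y)=\emptyset$ means that $\b y$ is a sum of contributions of the single factors. We use the following standard consequences of incoherence.

\begin{lem}\label{lem:coh}
Let $\b D$ have unit columns and coherence $\mu$, with $\lambda\mu/(1+\mu)\le\theta\le1/2$. For every $\b h$,
\begin{equation}\label{eq:rip}
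\big(1-\theta\|\b h\|_0/\lambda\big)\|\b h\|_2^2\le\|\b D\b h\|_2^2\le\big(1+\|\b h\|_0/\lambda\big)\|\b h\|_2^2 .
\end{equation}
If $\b D\b h=\b 0$, then $\|\b h\|_\infty\le(\theta/\lambda)\|\b h\|_1$.
\end{lem}
\begin{proof}
All entries of $\b D^\top\b D-(1+\mu)\b I$ and of $\b D^\top\b D-\b I$ have magnitude at most $\mu$. This gives \eqref{eq:rip}, because $\|\b h\|_1^2\le\|\b h\|_0\|\b h\|_2^2$ and $\mu\le2\theta/\lambda\le1/\lambda$. For $\b D\b h=\b0$ it gives $(1+\mu)|h_l|\le\mu\|\b h\|_1$.
\end{proof}

At small load, the situation is elementary.

\begin{thm}[Collapse below $1/4$]\label{thm:collapse}
If a model of load below $1/4$ represents $\b y$, then $\N(\b x_j)=\N(\b y)$ for all $j$.
\end{thm}
\begin{proof}
Since $\b x_{j-1}=\b D_j\b x_j$, we have $\N(\b x_{j-1})\subset\N(\b x_j)$. Let $i$ be additive for $\b x_{j-1}$ and let $s,s'\in A_i$. Then $\b x_j(a[s])-\b x_j(a[s'])-\b x_j(b[s])+\b x_j(b[s'])$ lies in $\ker\b D_j$ and has at most $4\lambda_j$ nonzero entries. By \eqref{eq:rip}, it vanishes.
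\end{proof}

The constant $1/4$ also appears in the classical stability condition for basis pursuit denoising \cite{det}. Below it, the features of an additive signal are additive at every depth. Above it, four codes can combine into a nonzero kernel vector, and a wide dictionary has room for a great many such vectors. Our main theorem shows that very little can nevertheless happen in one layer.

\begin{thm}[Bounded interaction per layer]\label{thm:main}
For every $\theta<1/2$ there is a constant $C(\theta)$ with the following property. If a model of load at most $\theta$ represents $\b y:\Omega\to\RR^{d_0}$, then
\[
|\N(\b x_j)|\le|\N(\b y)|+C(\theta)\,j,\qquad\forall j\in[J].
\]
The constant depends on nothing but $\theta$.
\end{thm}

The proof is in Appendix~\ref{app:main}. It shows that interactions cannot occur at many different scales, and that they cannot occur many times at one scale. The conclusion resembles the junta theorems for Boolean functions \cite{ns,odonnell}, but our codes are real valued and have no prescribed degree or range. The theorem also has a positive reading. Any exact sparse code of this kind for a superposition of sources treats all but $C(\theta)$ of them additively, whatever dictionary is used.

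\begin{remark}[Both thresholds are sharp]\label{rem:sharp}
Let $n\ge2$, and let $\b D$ have the $2^n$ columns $(1,a)/\sqrt{n+1}$, $a\in\{\pm1\}^n$. It represents $\b y(a)=(1,a)$ with $\lambda=1$, and every function of $a$ is a feature. The coherence is $(n-1)/(n+1)$, so the load is $\frac12-\frac1{2n}$. The case $n=2$ shows that Theorem~\ref{thm:collapse} fails at load $1/4$. Large $n$ shows that $C(\theta)$ must diverge as $\theta\to1/2$. In particular, uniqueness alone does not imply Theorem~\ref{thm:main}.
\end{remark}

\subsection{The minimal depth of a feature}

For $f:\{\pm1\}^n\to\RR$, let $J_\theta(f)$ be the least depth of a model of load at most $\theta$ that represents some affine function $\b y(a)$ and has $f$ as a feature. No restriction is placed on the widths, and depth zero is allowed.

\begin{thm}[Characterization of depth]\label{thm:depth}
Let $1/4<\theta<1/2$. For every $n$ and every $f:\{\pm1\}^n\to\RR$,
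\[
\frac{|\N(f)|}{C(\theta)}\le J_\theta(f)\le|\N(f)| .
\]
The upper bound holds with $\b y(a)=(1,a,0,\dots,0)$.
\end{thm}

The lower bound follows from Theorem~\ref{thm:main}, since $\N(f)\subset\N(\b x_J)$. The construction is in Appendix~\ref{app:con}. For example, conjunction, majority and parity of $n$ bits all need depth $\Theta(n)$. A ReLU network, in contrast, represents every function on the cube with one hidden layer.

The obstruction persists if we only ask for approximate classification.

\begin{cor}
Let $F$ be a feature of a model of depth $J$ and load at most $\theta<1/2$, with affine input on $\{\pm1\}^n$. If $n>C(\theta)J$, then for uniform $a$,
\[
\big|\EE[\,a_1\cdots a_n\sign F(a)\,]\big|\le\big(n-C(\theta)J\big)^{-1/2}.
\]
\end{cor}
\begin{proof}
Fix the variables in $\N(F)$. By \eqref{eq:form}, $g=\sign F$ is monotone, in one direction or the other, in each of the $r\ge n-C(\theta)J$ remaining variables. Averaging first over $a_i$ shows that its correlation with their product is at most $|\EE[a_ig]|$ in magnitude. By Bessel's inequality, this is at most $r^{-1/2}$ for some $i$.
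\end{proof}

\section{Realizing circuits and CNNs via deep sparse coding}

The construction for Theorem~\ref{thm:depth} has exponential width. In this section, we show that functions with small circuits have small and stable models. The proofs are in Appendix~\ref{app:con}.

\subsection{Stable simulation of Boolean circuits}

\begin{thm}[Universality]\label{thm:circuit}
Let $1/4<\theta<1/2$, and consider a circuit with $n$ inputs and $S\ge1$ NAND gates, with bits encoded as $\pm1$. There is a model of load at most $\theta$, depth $J=3S$ and widths $O_\theta((n+S)^2)$ that represents
\[
\b y(a)=(a,1,\dots,1,0,\dots,0),\qquad a\in\{\pm1\}^n,
\]
and has the following properties.
\begin{enumerate}
\item[(1)] The value of each gate is a feature $\b v^\top\b x_J(a)$ with $\|\b v\|_2=1$.
\item[(2)] If $\|\bm\varepsilon\|_1\le1/6$, then every solution $\{\tilde{\b x}_j\}_{j=1}^J$ for the signal $\b y(a)$ with tolerances $\bm\varepsilon$ satisfies
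\[
\|\tilde{\b x}_j-\b x_j(a)\|_2\le3\|\bm\varepsilon\|_1,\qquad\forall j\in[J].
\]
\end{enumerate}
\end{thm}

For these models, the general stability bound of \cite{lfz} grows exponentially in $J$. Part (2) shows that their computational power does not come from amplifying tiny differences.

\subsection{The depth needed to solve deep sparse coding problems}

The deepest-sparsity-first approach of \cite{lfz} finds $\b x_J$ directly, but it assumes that the product $\b D_1\cdots\b D_J$ is incoherent as well. The next result shows that no comparable shortcut should be expected under the layerwise condition alone.

\begin{cor}[Deep pursuit is inherently sequential]\label{cor:P}
Fix $1/4<\theta<1/2$.
\begin{enumerate}
\item[(1)] Consider rational instances, with columns not necessarily normalized, that are promised to be feasible and to have load at most $\theta$. Deciding whether a given readout $\b v^\top\b x_J$ is positive is P-complete under logarithmic-space reductions.
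\item[(2)] Suppose that for each model of Theorem~\ref{thm:circuit} a ReLU network maps every $\b y(a)$ to within distance $1/2$ of $\b x_J(a)$. Suppose also that, in terms of $N=n+S$, these networks have size $N^{O(1)}$, parameters bounded by $2^{N^{O(1)}}$ and depth $(\log N)^{O(1)}$. Then $\mathrm{P/poly}=\mathrm{NC/poly}$.
\end{enumerate}
\end{cor}

\subsection{Convolutional models with local sparsity}

In the ML-CSC model \cite{pre}, the dictionaries are convolutional and $\lambda_j$ bounds the number of nonzero entries in each stripe of $\b x_j$. A stripe consists of $2k-1$ consecutive positions when the filters of $\b D_j$ have length $k$. We define the load by the same formula as before.

By a \emph{finite-precision CNN} we mean a network on $n$ cyclic positions, each carrying a fixed number of bits. Each layer applies one Boolean circuit to every window of a fixed length. This covers stride-one CNNs with any activation function, evaluated in fixed or floating point arithmetic.

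\begin{cor}[CNNs are convolutional sparse coders]\label{cor:cnn}
For every finite-precision CNN and every $1/4<\theta<1/2$, there is an ML-CSC model of load at most $\theta$ that represents all inputs of the CNN, padded with constant channels. Its depth and filters do not depend on $n$. Every activation bit of the CNN is a fixed linear function of the deepest code at the same position.
\end{cor}

\begin{remark}[Local versus global sparsity]
Let $f(a)=\sum_{t=1}^na_ta_{t+1}$ on $\{\pm1\}^n$, with cyclic indices and $n\ge3$. By Corollary~\ref{cor:cnn}, it is a feature of an ML-CSC model of constant depth. Now let $F$ be a feature of a DSC model with affine input and load at most $\theta<1/2$. By \eqref{eq:form}, $F$ is orthogonal to $a_ta_{t+1}$ whenever $t\notin\N(F)$. Hence
\[
\EE(f-F)^2\ge\big(1-C(\theta)J/n\big)\,\EE f^2 .
\]
Allowing arbitrary dictionaries therefore does not compensate for measuring sparsity globally.
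\end{remark}

\section{Conclusion}

We have determined, up to a constant factor in depth, which functions of a binary signal are deep sparse features. Below load $1/4$ they are affine. Between $1/4$ and $1/2$ all functions occur, and small circuits give small stable models, but each layer adds only boundedly many interacting variables. Three limitations remain. Theorem~\ref{thm:main} concerns the noiseless model. Our value of $C(\theta)$ is far above the lower bound of order $1/(1-2\theta)$ from Remark~\ref{rem:sharp}. Finally, the constructions pad the input with constants, and they say nothing about the dictionaries found by training.

\begin{thebibliography}{99}\small
\bibitem{aberdam} A. Aberdam, J. Sulam, and M. Elad. Multi-layer sparse coding: the holistic way. \emph{SIAM J. Math. Data Sci.}, 1(1), 2019.
\bibitem{adler} M. Adler and N. Shavit. On the complexity of neural computation in superposition. arXiv:2409.15318, 2024.
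\bibitem{ba} D. Ba. Deeply-sparse signal representations. arXiv:1807.01958, 2018.
\bibitem{bhk} S. Bamberger, R. Heckel, and F. Krahmer. Approximating positive homogeneous functions with scale invariant neural networks. arXiv:2308.02836, 2023.
\bibitem{bennett} C. H. Bennett. Logical reversibility of computation. \emph{IBM J. Res. Dev.}, 17(6), 1973.
\bibitem{chen} X. Chen, J. Liu, Z. Wang, and W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. In \emph{NeurIPS}, 2018.
\bibitem{donohoelad} D. L. Donoho and M. Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. \emph{Proc. Natl. Acad. Sci.}, 100(5), 2003.
\bibitem{det} D. L. Donoho, M. Elad, and V. N. Temlyakov. Stable recovery of sparse overcomplete representations in the presence of noise. \emph{IEEE Trans. Inf. Theory}, 52(1), 2006.
\bibitem{erdos} P. Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 51, 1945.
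\bibitem{ladner} R. E. Ladner. The circuit value problem is log space complete for P. \emph{SIGACT News}, 7(1), 1975.
\bibitem{lfz} J. Li, H. Feng, and D.-X. Zhou. Convergence analysis for deep sparse coding via convolutional neural networks. arXiv:2408.05540, 2024.
\bibitem{lhfzk} J. Li, S. Huang, H. Feng, D.-X. Zhou, and G. Kutyniok. Sparse-aware neural networks for nonlinear functionals: mitigating the exponential dependence on dimension. arXiv:2604.06774, 2026.
\bibitem{natarajan} B. K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.}, 24(2), 1995.
\bibitem{ns} N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity}, 4, 1994.
\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{pre} V. Papyan, Y. Romano, and M. Elad. Convolutional neural networks analyzed via convolutional sparse coding. \emph{J. Mach. Learn. Res.}, 18(83), 2017.
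\bibitem{pse} V. Papyan, J. Sulam, and M. Elad. Working locally thinking globally: theoretical guarantees for convolutional sparse coding. \emph{IEEE Trans. Signal Process.}, 65(21), 2017.
\bibitem{sulam} J. Sulam, V. Papyan, Y. Romano, and M. Elad. Multilayer convolutional sparse modeling: pursuit and dictionary learning. \emph{IEEE Trans. Signal Process.}, 66(15), 2018.
\bibitem{tropp} J. A. Tropp. Greed is good: algorithmic results for sparse approximation. \emph{IEEE Trans. Inf. Theory}, 50(10), 2004.
\bibitem{vollmer} H. Vollmer. \emph{Introduction to Circuit Complexity}. Springer, 1999.
\end{thebibliography}

\appendix
\section*{Appendix}
Appendix~\ref{app:main} proves Theorem~\ref{thm:main}. Appendix~\ref{app:con} gives the constructions for Theorems~\ref{thm:depth} and~\ref{thm:circuit} and derives Corollaries~\ref{cor:P} and~\ref{cor:cnn}.

\section{Bounding the interactions created by one layer}\label{app:main}

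We first treat binary factors. Fix $0<\theta<1/2$ and put $\gamma=1/2-\theta$. Let $\b D$ and $\lambda$ be as in Lemma~\ref{lem:coh}, let $\Z$ be a finite set, and let $\b x:\Z\times\{\pm1\}^n\to\RR^d$ satisfy
\begin{equation}\label{eq:setting}
\|\b x(a)\|_0\le\lambda,\qquad \b D\b x(a)=\b g(\zeta)+\sum_{i=1}^na_i\b y_i\qquad\text{for all }a=(\zeta,a_1,\dots,a_n).
\end{equation}

\begin{thm}\label{thm:binary}
Under \eqref{eq:setting}, at most $C_0(\theta)$ of the $n$ binary factors are interacting for $\b x$.
\end{thm}

For $I\subset[n]$, an \emph{$I$-defect} is a vector
\[
\b h=\b x(a[s])-\b x(a[s'])-\b x(b[s])+\b x(b[s']),\qquad s,s'\in\{\pm1\}^I .
\]
It satisfies $\b D\b h=\b0$ and $\|\b h\|_0\le4\lambda$. Let $\eta(I)$ be the maximum of $\|\b h\|_\infty$ over all $I$-defects. Factor $i$ is interacting exactly when $\eta(\{i\})>0$. Changing two disjoint sets one after the other shows that $\eta(I\cup I')\le\eta(I)+\eta(I')$.

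\begin{lem}[Defects are flat]\label{lem:flat}
Let $\b h$ be a defect with $H=\|\b h\|_\infty>0$. At least $(2+2\gamma)\lambda$ entries of $\b h$ have magnitude in $(\gamma H/2,H]$. The four codes forming $\b h$ have, in total, at least $2\gamma\lambda$ entries with magnitude in this interval.
\end{lem}
\begin{proof}
Lemma~\ref{lem:coh} gives $\|\b h\|_1\ge\lambda H/\theta\ge(2+4\gamma)\lambda H$. Entries of magnitude at most $\gamma H/2$ contribute at most $2\gamma\lambda H$, which proves the first claim. At most $2\lambda$ coordinates lie in two or more of the four supports. At any other coordinate, a nonzero $h_l$ equals an entry of one code up to sign.
\end{proof}

\begin{lem}[Few separated scales]\label{lem:sep}
Let $\epsilon_0=\gamma^2/24$, $k=\lceil16/\gamma^2\rceil$ and $T_0=\lceil40k/\gamma^2\rceil$. There are no disjoint sets $I_1,\dots,I_{T_0}\subset[n]$ for which the numbers $\eta_r=\eta(I_r)$ are positive and satisfy $\eta_{r+1}\le\epsilon_0\eta_r$.
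\end{lem}
\begin{proof}
Suppose that such sets exist. Choose $s_r^+,s_r^-\in\{\pm1\}^{I_r}$ attaining $\eta_r$, and put $\Delta_r(a)=\b x(a[s_r^+])-\b x(a[s_r^-])$. The range of $\Delta_r$ has $\ell_\infty$ diameter $\eta_r$. A \emph{$t$-cube} is a set of points in which each block $I_r$ with $r>t$ ranges over $\{s_r^+,s_r^-\}$ and everything else is fixed. Cubes carry the uniform measure. Fix a $0$-cube $Q_0$.

\emph{Step 1: typical increments.} For a $t$-cube $Q$ and $r>t$, let
\[
\pi_r(Q)=\PP\big(\|\Delta_r(a)-\Delta_r(b)\|_\infty>\gamma\eta_r/12\big),
\]
where $a\in Q$ and $b\in Q_0$ are independent. On this event, Lemma~\ref{lem:flat} gives at least $2\gamma\lambda$ entries with magnitude in $(\epsilon_0\eta_r,\eta_r]$ among the four codes involved. These are the codes at $a$, at $b$, and at their flips in block $r$, and each of these points is uniform on its cube. The intervals for different $r$ are disjoint, and a code has at most $\lambda$ nonzero entries. Hence $2\gamma\lambda\sum_{r>t}\pi_r(Q)\le4\lambda$.

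By averaging, we can choose $\b z_r\in\Delta_r(Q_0)$ with $\PP_{b\in Q_0}(\|\Delta_r(b)-\b z_r\|_\infty>\gamma\eta_r/12)\le\pi_r(Q_0)$. The triangle inequality gives, for every $t$-cube $Q$,
\begin{equation}\label{eq:rho}
\sum_{r>t}\rho_r(Q)\le\frac4\gamma,\qquad\text{where }\rho_r(Q)=\PP_{a\in Q}\big(\|\Delta_r(a)-\b z_r\|_\infty>\gamma\eta_r/6\big).
\end{equation}
Let $W_r=\{l:|z_{r,l}|>\gamma\eta_r/6\}$, so that $|W_r|\le2\lambda$. For $l\in W_r$, we have $z_{r,l}\Delta_r(a)_l>0$ except with probability at most $\rho_r(Q)$.

\emph{Step 2: a coordinate in many $W_r$ rarely vanishes.} Suppose that $l\in W_r$ for $k$ indices $r>t$. Identify a $t$-cube $Q$ with a Boolean cube with variables $\omega_r$, and let $g=\sign x_l$, with $\sign0=0$. For real $u,v$,
\[
\sign u-\sign v\ge\b 1_{\{u=0\}}+\b 1_{\{v=0\}}-2\cdot\b 1_{\{u\le v\}} .
\]
Applied to the edges in direction $r$, this gives $\sign(z_{r,l})\,\EE[\omega_rg]\ge\PP(x_l=0)-\rho_r(Q)$. By Bessel's inequality, the left sides sum to at most $\sqrt k$ over the $k$ indices. With \eqref{eq:rho}, we obtain
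\begin{equation}\label{eq:on}
\PP_{a\in Q}\big(x_l(a)=0\big)\le\frac1{\sqrt k}+\frac4{\gamma k}\le\frac\gamma2 .
\end{equation}

\emph{Step 3: choice of a block.} If $\rho_r(Q_0)\le1/2$, each coordinate in $W_r$ is nonzero with probability at least $1/4$ on $Q_0$. At most $4\lambda$ coordinates have that property. By \eqref{eq:rho}, there are at most $8/\gamma$ other indices $r$. Thus $|\bigcup_rW_r|\le20\lambda/\gamma$. Let $W_t'$ consist of the $l\in W_t$ that lie in fewer than $k$ of the sets $W_r$ with $r>t$. Each $l$ belongs to at most $k$ sets $W_t'$, so for some $t$,
\[
|W_t'|\le\frac{20\lambda k}{\gamma T_0}\le\frac{\gamma\lambda}2 .
\]

\emph{Step 4: contradiction.} Choose $a^*$ with $\|\Delta_t(a^*)-\b z_t\|_\infty\ge\eta_t/2$. Let $Q$ be the $t$-cube whose fixed part is taken from $a^*[s_t^+]$. For $a\in Q$, the vector $\Delta_t(a)-\Delta_t(a^*)$ is a defect of $\bigcup_{r>t}I_r$, so its $\ell_\infty$ norm is at most $\sum_{r>t}\eta_r\le\eta_t/6$. Therefore the defect $\b h=\Delta_t(a)-\b z_t$ has $\|\b h\|_\infty\ge\eta_t/3$.

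By Lemma~\ref{lem:flat}, at least $2\gamma\lambda$ coordinates with $|h_l|>\gamma\eta_t/6$ lie outside the supports of both codes $\b x(a[s_t^\pm])$. There $h_l=-z_{t,l}$, so $l\in W_t$. Hence, for every $a\in Q$, the code $\b x(a)$ vanishes on at least $2\gamma\lambda$ coordinates of $W_t$. By \eqref{eq:on}, the expected number of such coordinates is at most $|W_t'|+2\lambda\cdot\gamma/2\le\frac32\gamma\lambda$. This is a contradiction.
\end{proof}

For interactions at a common scale, we use the Littlewood--Offord inequality of Erd\H{o}s \cite{erdos}. If at least $m$ of the real numbers $z_i$ satisfy $|z_i|\ge\alpha/2$, then the sum $\sum_i\pm z_i$ with independent uniform signs lies in any given open interval of length $\alpha$ with probability at most $m^{-1/2}$.

\begin{lem}[Few factors at one scale]\label{lem:comp}
For every $\kappa>0$ there is an integer $T_1(\gamma,\kappa)$ with the following property. If $\T\subset[n]$ satisfies $\eta(\{i\})\ge\kappa$ for all $i\in\T$ and $\eta(I)\le1$ for all $I\subset\T$, then $|\T|\le T_1$.
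\end{lem}
\begin{proof}
For $0<\alpha\le1$, choose an integer $k=k(\alpha)$ so large that
\begin{equation}\label{eq:k}
\frac{16}{\alpha k}+\frac4{k^{1/3}}+\Big(\frac{2k^{1/6}}\alpha+2\Big)\sqrt{\frac8{\alpha k}}\le\frac\gamma{48}.
\end{equation}
Then choose $\beta=\beta(\alpha)>0$ so small that
\begin{equation}\label{eq:beta}
(k+1)\beta\le\gamma/2,\qquad8(k+1)\sqrt{\beta/\gamma}<\gamma\kappa/2 .
\end{equation}
Put $M=\lceil48/\gamma\rceil$, $\alpha_0=1$ and $\alpha_{r+1}=\alpha_r\beta(\alpha_r)/2000$. We derive a contradiction when $T=|\T|$ is at least $1/\alpha_M$ and at least $2\max_{r<M}k(\alpha_r)$.

\emph{Step 1: the affine part.} Let $Q$ be a cube in which the factors in $\T$ are free and everything else is fixed. Split the Fourier expansion of $\b x$ on $Q$ as $\b x=\b x^{\le1}+\b x^{\ge2}$, where $\b x^{\le1}(a)=\b z_0+\sum_{i\in\T}a_i\b z_i$. Take $a,b\in Q$ and $I\subset\T$ independently and uniformly, and consider the defect
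\[
\b h=\b x(a)-\b x(a[b_I])-\b x(b[a_I])+\b x(b).
\]
Given $I$, a Fourier character contributes four times its squared coefficient to $\EE h_l^2$ if its set meets both $I$ and $\T\setminus I$. Otherwise it contributes nothing. A set of size at least two meets both with probability at least $1/2$. Hence $\EE h_l^2\ge2\,\EE(x_l^{\ge2})^2$. Since $\|\b h\|_\infty\le1$ and $\|\b h\|_0\le4\lambda$,
\begin{equation}\label{eq:nonlin}
\EE(x_l^{\ge2})^2\le1/2,\qquad\EE\|\b x^{\ge2}\|_2^2\le2\lambda .
\end{equation}

Let $\Phi$ be the set of coordinates that are nonzero with probability above $1/12$ on $Q$. Then $|\Phi|\le12\lambda$. Every affine function $A$ on the cube satisfies $\EE A^4\le3(\EE A^2)^2$. For $l\notin\Phi$, H\"older's inequality therefore gives
\[
\EE(x_l^{\le1})^2=\EE[x_lx_l^{\le1}]\le(\EE x_l^2)^{1/2}\,(3/12)^{1/4}\,\big(\EE(x_l^{\le1})^2\big)^{1/2}.
\]
Thus $\EE(x_l^{\le1})^2\le\frac12\EE x_l^2$, and so $\EE x_l^2\le2\,\EE(x_l^{\ge2})^2$.

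Let $\b x'=\b x-\b x^{\le1}|_\Phi$. It has at most $13\lambda$ nonzero entries, and $\EE\|\b x'\|_2^2\le4\lambda$. The function $\b D\b x'$ is affine on $Q$. Parseval's identity and \eqref{eq:rip} give
\begin{equation}\label{eq:parseval}
\sum_{i\in\T}\big\|\b y_i-\b D(\b z_i|_\Phi)\big\|_2^2\le\EE\|\b D\b x'\|_2^2\le56\lambda .
\end{equation}

\emph{Step 2: an approximate common support.} For $l\in\Phi$, let $u_l=T^{-1}\sum_{i\in\T}\min(|z_{i,l}|,1)$. For some $r<M$, at most $12\lambda/M\le\gamma\lambda/4$ of these numbers lie in $(\alpha_{r+1},\alpha_r]$. Put $\alpha=\alpha_r$, $k=k(\alpha)$ and $\beta=\beta(\alpha)$, and define
\[
W=\{l\in\Phi:u_l>\alpha\},\qquad V=\{l\in\Phi:u_l\le\alpha_{r+1}\},\qquad X_i=\{l\in V:|z_{i,l}|>1\}.
\]
Let $\b p_i$ be the restriction of $\b z_i$ to $(\Phi\setminus V)\cup X_i$. By \eqref{eq:rip},
\[
|X_i|+\|\b y_i-\b D\b p_i\|_2^2\le2\big\|\b y_i-\b D(\b z_i|_\Phi)\big\|_2^2+26\sum_{l\in V}\min(|z_{i,l}|,1).
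\]
By \eqref{eq:parseval}, the right side has average at most $(112/T+312\alpha_{r+1})\lambda\le\alpha\beta\lambda/4$ over $i\in\T$. Removing at most $\alpha T/4$ factors thus leaves a set $\T'$, of size at least $k$, with
\begin{equation}\label{eq:cheap}
|X_i|\le\beta\lambda,\qquad\|\b y_i-\b D\b p_i\|_2^2\le\beta\lambda,\qquad\forall i\in\T'.
\end{equation}
For $l\in W$, at least $\alpha T/2$ factors of $\T$ have $|z_{i,l}|\ge\alpha/2$. At least $\alpha T/4$ of them remain in $\T'$.

\emph{Step 3: near every point, most of $W$ is active.} Let $a$ be any point of $\Z\times\{\pm1\}^n$. Choose a $k$-element set $I\subset\T'$ and $s\in\{\pm1\}^I$ uniformly at random. Fix $l\in W$. The number of $i\in I$ with $|z_{i,l}|\ge\alpha/2$ is hypergeometric with mean at least $\alpha k/4$. By Chebyshev's inequality, it is at least $\alpha k/8$ except with probability at most $16/(\alpha k)$.

Given $I$, the function $s\mapsto x_l(a[s])-\EE_{b\in Q}\,x_l(b[s])$ varies by at most $\eta(I)\le1$. Together with \eqref{eq:nonlin}, this shows that
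\[
x_l(a[s])=\text{const}+\sum_{i\in I}s_iz_{i,l}+\xi(s),\qquad\EE\,\xi^2\le4 .
\]
If the left side vanishes, then either $|\xi|>k^{1/6}$ or the sum lies in a fixed interval of length $2k^{1/6}$. The Littlewood--Offord inequality and \eqref{eq:k} give $\PP(x_l(a[s])=0)\le\gamma/48$. Since $|W|\le12\lambda$, there is a point $a'$, differing from $a$ in at most $k$ factors of $\T'$, such that $\b x(a')$ vanishes on at most $\gamma\lambda/4$ coordinates of $W$.

\emph{Step 4: contradiction.} Fix $i\in\T'$. Let $a^\pm$ be $a$ with factor $i$ set to $\pm1$, and put
\[
\tilde{\b x}^\pm=\b x(a')+\sum_{j\in\T'}(a^\pm_j-a'_j)\,\b p_j .
\]
The sum has at most $k+1$ nonzero terms. The support of $\tilde{\b x}^\pm$ lies in the union of the support of $\b x(a')$, the set $\Phi\setminus V$, and $k+1$ of the sets $X_j$. Its size is at most $\lambda+\gamma\lambda/4+\gamma\lambda/4+(k+1)\beta\lambda\le(1+\gamma)\lambda$. By \eqref{eq:setting} and \eqref{eq:cheap},
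\[
\big\|\b D\big(\tilde{\b x}^\pm-\b x(a^\pm)\big)\big\|_2\le2(k+1)\sqrt{\beta\lambda}.
\]
We have $1-\theta(2+\gamma)\ge\gamma$ and $\tilde{\b x}^+-\tilde{\b x}^-=2\b p_i$, so \eqref{eq:rip} yields
\[
\|\b x(a^+)-\b x(a^-)-2\b p_i\|_2\le4(k+1)\sqrt{\beta\lambda/\gamma}.
\]
This holds for every $a$. By \eqref{eq:beta}, every $\{i\}$-defect therefore has $\ell_2$ norm below $\sqrt\lambda\,\gamma\kappa/2$. This contradicts Lemma~\ref{lem:flat}, because $\eta(\{i\})\ge\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Partition the interacting factors greedily into classes. If $H$ is the largest remaining value of $\eta(\{i\})$, the next class consists of the remaining factors with $\eta(\{i\})\in(\epsilon_0H,H]$. By Lemma~\ref{lem:sep}, there are fewer than $T_0$ classes.

Consider one class and rescale $\b x$ so that $H=1$. Let $K=(2/\epsilon_0)^{T_0}$ and $T_1=T_1(\gamma,\epsilon_0/K)$. Suppose that the class contains $T_0$ disjoint groups of $T_1+1$ factors. Lemma~\ref{lem:comp}, applied to $\b x/K$, shows that each group has a subset $I$ with $\eta(I)>K$. Adding one factor of the class increases $\eta$ by at most $1$. Hence the $r$-th group has a subset $I_r$ with
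\[
(2/\epsilon_0)^{T_0-r}\le\eta(I_r)\le2\,(2/\epsilon_0)^{T_0-r}.
\]
These sets contradict Lemma~\ref{lem:sep}. The theorem follows with $C_0=T_0^2(T_1+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\b x=\b x_j$ and $B=\N(\b x_j)\setminus\N(\b x_{j-1})$. It suffices to prove $|B|\le C_0(2C_0+1)$. Fix $o\in\Omega$. For each $i\in B$, there are $s_i\in A_i$ and $a^{(i)}\in\Omega$ such that the function $\Delta_i(a)=\b x(a[s_i])-\b x(a[o_i])$ satisfies $\Delta_i(a^{(i)})\ne\Delta_i(o)$.

We first move $a^{(i)}$ close to $o$. Let each $k\in B\setminus\{i\}$ range over $\{o_k,a^{(i)}_k\}$, let factor $i$ range over $\Z=\{s_i,o_i\}$, and fix the other factors as in $a^{(i)}$. The factors in $B$ are additive for $\b D_j\b x$, so \eqref{eq:setting} holds. By Theorem~\ref{thm:binary}, all but $C_0$ of the factors $k$ are additive for $\b x$ on this domain. Resetting them to $o_k$ does not change $\Delta_i(a^{(i)})$. We may thus assume that $a^{(i)}$ differs from $o$ in at most $C_0$ factors of $B\setminus\{i\}$.

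Join $i$ to those factors. The resulting graph on $B$ has average degree at most $2C_0$. By Tur\'an's theorem, it has an independent set $B'$ with $|B'|\ge|B|/(2C_0+1)$. Now let each $i\in B'$ range over $\{o_i,s_i\}$, and let $\Z$ consist of the restrictions of $o$ and of the $a^{(i)}$ to the factors outside $B'$. This domain contains all four points that witness $\Delta_i(a^{(i)})\ne\Delta_i(o)$, for every $i\in B'$. Theorem~\ref{thm:binary} gives $|B'|\le C_0$, which completes the proof.
\end{proof}

\section{Constructions of deep sparse coding models}\label{app:con}

All constructions use one dictionary. Let $q\ge1$ and $R\ge2$. Let $\b G\in\RR^{(q+1)\times2q}$ have the columns
\[
\b g_{b,u}=\b e_b/\sqrt2+u\,\b e_{q+1}/2,\qquad b\in[q],\ u\in\{\pm1\}.
\]
Split $\RR^{2qR}$ into $2q$ blocks of $R$ coordinates, indexed by $(b,u)$. Let the columns of $\b E$ be the normalized indicators of the blocks, and complete $\b E$ to an orthogonal matrix $(\b E\ \ \b F)$. Define
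\[
\b B=\begin{pmatrix}\b G\b E^\top\\ c\,\b F^\top\end{pmatrix},\qquad c=\sqrt{\frac{4R-3}{4R-4}} .
\]

\begin{lem}[One multiplication layer]\label{lem:gate}
Suppose that $\b x_{j-1}(a)$ is the image of $(\tau\b g_{b(a),u(a)},\b m(a))$ under a fixed linear isometry, where $\tau>0$, $\b m(a)\in\RR^p$ and $d_{j-1}\ge q+1+2q(R-1)+p$. Then there is a layer of load $(R+p)/(4R-3)$ with code
\[
\b x_j(a)=\big(\tau\b E\b e_{b(a),u(a)},\ \b m(a),\ \b0\big).
\]
This code is an isometric image of $(\tau\b e_{b(a),u(a)},\b m(a))$, and $d_j=d_{j-1}+q-1$.
\end{lem}
\begin{proof}
The matrix $\b G^\top\b G$ has diagonal entries $3/4$ and other entries $\pm1/4$. Hence
\[
\b B^\top\b B=\b E\b G^\top\b G\b E^\top+c^2(\b I-\b E\b E^\top)
\]
has unit diagonal. Its other entries are $-1/(4R-4)$ within a block and $\pm1/(4R)$ between blocks. Thus $\mu(\b B)=1/(4R-4)$. Moreover, $\b B\b E\b e_{b,u}=(\b g_{b,u},\b0)$. By assumption, some orthogonal $\b U$ then makes $\b D_j=\b U\diag(\b B,\b I)$ satisfy $\b D_j\b x_j(a)=\b x_{j-1}(a)$ for all $a$. This dictionary has the same coherence as $\b B$, and we take $\lambda_j=R+p$.
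\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:depth}]
Relabel so that $\N(f)=[t]$. Choose $R$ with $(R+n+2^t)/(4R-3)\le\theta$, and pad $(1,a)$ with zeros to dimension $2^tR+n+2^t$. We arrange that $\b x_k(a)$ is an isometric image of $(\b e,\b m_k(a))$. Here $\b e\in\RR^{2^k}$ is the unit vector indexed by $(a_1,\dots,a_k)$, and $\b m_k$ has fewer than $n+2^k$ entries, which include $a_{k+1},\dots,a_n$. This holds for $k=0$. Given it for $k<t$, apply the isometry
\[
(\b e,a_{k+1})\mapsto\big(\b e/\sqrt2,\ a_{k+1}/2,\ \b e/\sqrt2,\ \sqrt3\,a_{k+1}/2\big).
\]
The first two components form a column of $\b G$ with $q=2^k$, so Lemma~\ref{lem:gate} gives the claim for $k+1$. After $t$ layers, every function of $a_1,\dots,a_t$ is a feature. So is every affine function of $a$. By \eqref{eq:form}, $f$ is a feature.
\end{proof}

For circuits, we keep all intermediate results and supply fresh constants, as in reversible computation \cite{bennett}. The fresh constants are also what prevents noise from being amplified repeatedly.

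\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
\emph{Construction.} Take $q=2$. After a rotation of its first two rows, $\b G$ has the columns $(1,u,v)^\top/2$ with $u,v\in\{\pm1\}$. With $\tau=2$, Lemma~\ref{lem:gate} turns three coordinates with values $(1,u,v)$ into $2\b e_{u,v}\in\RR^4$. We follow this by one of two orthogonal maps.
\begin{itemize}
\item The normalized Hadamard matrix gives $(1,u,v,uv)$. With $v=1$, this copies $u$.
\item The matrix $\frac12\b 1\b 1^\top-\b I$ gives $\b 1-2\b e_{u,v}$. Its entry with index $(1,1)$ is the NAND of $u$ and $v$.
\end{itemize}
We call the $\pm1$-valued coordinates \emph{wires}. Each operation consumes three wires and produces four. For each gate, we copy both operands and apply NAND to the copies. This takes $J=3S$ operations and $5S$ constant wires, all supplied by $\b y$ and each used once. Every gate value survives on a wire, which proves (1).

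We now fix the coordinates. The space $\RR^{d_j}$ has an orthonormal basis consisting of $n+5S+j$ wires and $J$ groups $Z_1,\dots,Z_J$ of $4R-4$ coordinates each. The exact codes vanish on these groups. For $j=0$, this is the standard basis. For $j\ge1$, it differs from the standard basis only on the $4R$ coordinates on which $\b B$ acts. If $\b w$ is the part of a vector on those coordinates, then its $Z_j$ component is $\b F^\top\b w$, and the four new wires are the chosen orthogonal image of $\b E^\top\b w$.

In these bases, $\b D_j$ writes $\b G\b E^\top\b w$ on the three consumed wires, multiplies $Z_j$ by $c$, and is the identity elsewhere. Take $\lambda_j=\lambda=R+n+8S$. Choose $R=O_\theta(n+S)$ with $R\ge4(n+8S)$ and $\lambda/(4R-3)\le\theta$. Then $\lambda\le5R/4$, the load is also at most $1/3$, and the widths are as claimed.

\emph{Stability.} Put $\varepsilon=\|\bm\varepsilon\|_1$, $\bm\delta_j=\tilde{\b x}_j-\b x_j$ and $\bm\xi_j=\b D_j\tilde{\b x}_j-\tilde{\b x}_{j-1}$, where $\tilde{\b x}_0=\b y$. Then $\bm\delta_0=\b0$, $\b D_j\bm\delta_j=\bm\delta_{j-1}+\bm\xi_j$ and $\|\bm\xi_j\|_2\le\varepsilon_j$.

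Let $\b w$ be the part of $\bm\delta_j$ on which $\b B$ acts. Let $\b m=\b E^\top\b w$ and $t_j=\frac12\sum_{u,v}uv\,m_{u,v}$. The three rows of $\b G$ and the row $(uv/2)_{u,v}$ are orthonormal, and $c\ge1$. Hence $\|\bm\delta_j\|_2^2\le\|\b D_j\bm\delta_j\|_2^2+t_j^2$, and by induction
\begin{equation}\label{eq:err}
\|\bm\delta_j\|_2\le\sum_{i\le j}\varepsilon_i+\Big(\sum_{i\le j}t_i^2\Big)^{1/2}.
\end{equation}
It remains to prove $\sum_{i\le j}t_i^2\le4\varepsilon^2$, which we do by induction on $j$.

The claim for $j-1$ gives $\|\b D_j\bm\delta_j\|_2\le3\varepsilon$. By \eqref{eq:rip}, $\|\bm\delta_j\|_2^2\le27\varepsilon^2<1$. The exact code equals $2/\sqrt R$ on one active block, so $\tilde{\b x}_j$ has more than $3R/4$ nonzero entries there. It therefore has at most $R/2$ nonzero entries on the three inactive blocks, where it coincides with $\b w$.

For a vector in $\RR^R$ with at most $R/2$ nonzero entries, the component along $\b 1$ is no longer than the component orthogonal to $\b 1$. The three inactive values $|m_{u,v}|$ thus sum to at most $\sqrt3\,\|\b F^\top\b w\|_2$. The entry of $\b D_j\bm\delta_j$ on the first consumed wire, which is a fresh constant, is $f=\frac12\sum_{u,v}m_{u,v}$. Consequently,
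\[
|t_j|\le|f|+\sqrt3\,\|\b F^\top\b w\|_2\le2\,\|\b P_j\b D_j\bm\delta_j\|_2,
\]
where $\b P_j$ extracts that wire and the group $Z_j$.

All earlier layers act as the identity on these coordinates, so $\b P_j\b D_j\bm\delta_j=\sum_{i\le j}\b P_j\bm\xi_i$. Different $\b P_k$ extract disjoint sets of coordinates. Minkowski's inequality now gives
\[
\Big(\sum_{k\le j}t_k^2\Big)^{1/2}\le2\sum_{i\le j}\Big(\sum_{k=i}^j\|\b P_k\bm\xi_i\|_2^2\Big)^{1/2}\le2\varepsilon .
\]
This closes the induction, and \eqref{eq:err} proves (2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:P}]
At load below $1/2$, orthogonal matching pursuit recovers $\b x_j$ from $\b x_{j-1}$ in at most $\|\b x_j\|_0$ steps \cite{tropp}. Comparing squared normalized correlations keeps all arithmetic rational. On their supports, the codes are the unique solution of one linear system whose coefficients come from the input. They therefore have polynomial bit length, and the problem lies in P.

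For hardness, we reduce from the circuit value problem \cite{ladner}. In the preceding construction, take $R$ to be a power of four, build $\b F$ blockwise from the Sylvester--Hadamard matrix, and replace $c$ by $1$. The codes do not change, and the coherence becomes $1/(4R-1)$. All entries are now dyadic rationals with $O(\log R)$ bits, and they are computable in logarithmic space. This proves (1).

For (2), the sign of a unit readout of the network output is the value of the circuit. The network has size $N^{O(1)}$ and parameters bounded by $2^{N^{O(1)}}$, so arithmetic with $N^{O(1)}$ bits preserves this sign. Multiplication, iterated addition and comparison have Boolean circuits of polynomial size and logarithmic depth \cite{vollmer}. Every polynomial-size circuit is then equivalent to one of polynomial size and polylogarithmic depth.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cnn}]
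Run the construction of Theorem~\ref{thm:circuit} at every position, with the wires and the groups $Z_j$ as channels. Each such layer is block diagonal with identical blocks, so it is a convolution with filter length one. Its coherence is that of one block, and its stripes are single positions. Its load is therefore at most $\theta$ for some $R$ independent of $n$.

For a CNN layer with window length $k$, first make $k$ additional copies of each input bit. Then insert one layer that passes to the wire coordinates and translates these copies by $0,\dots,k-1$ positions. Its dictionary is convolutional and orthogonal, so its coherence and load are zero. Every position now holds its whole window, and we simulate the circuit of the layer there. The number of operations does not depend on $n$, and each activation bit survives on a wire at its own position.
\end{proof}

\end{document}
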